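\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\psil}{p_{\mathrm{sil}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Beating the Silver Rate with Adaptive and Random Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak-type methods choose the step size from the loss values and gradient norms they observe. Can such a rule converge faster, in the worst case, than the best schedule chosen in advance? For gradient descent on smooth convex functions, recent work has shown that the best exponent for a fixed schedule is the silver exponent $\log_2(1+\sqrt2)=1.27155\ldots$. We prove that adaptivity breaks this barrier. We give a deterministic rule, with no momentum and no line search, whose last iterate has error $\cO(T^{-1.272})$ after $T$ steps. The rule reads only loss values and gradient norms. It takes steps that are slightly too long, records the damage in slack variables, and occasionally runs a short repair. Deciding the repairs by coin flips gives the same rate in expectation, so random step sizes also beat every fixed schedule, with no separability assumption. The gain in the exponent is small, but it separates both kinds of rules from fixed schedules by a power of $T$.
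\end{abstract}

\section{Introduction}

Adaptive step sizes promise to replace tuning by information that the method already has. The Polyak step size~\cite{Polyak} and its stochastic variants~\cite{ALIG,SPS} use the current loss value and gradient norm. Gower, Blondel, Gazagnadou and Pedregosa~\cite{Slack} add a scalar \emph{slack} variable, which carries this information from one iteration to the next. On smooth convex problems with interpolation, the guarantees for these methods match those of a well tuned step size. This leaves open whether the observed information can give a rate that no amount of tuning would.

With one fresh sample per iteration it cannot: in this setting a constant step size already attains the rate $1/T$, which is optimal among all methods~\cite{WS}. We therefore consider full batch gradient descent,
\begin{equation}\label{eq:GD}
w^{t+1}=w^t-\frac{\gamma_t}{L}\nabla\ell(w^t),
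\end{equation}
on a convex and $L$--smooth loss $\ell$. Here the limits of tuning are now understood. The silver schedule of Altschuler and Parrilo~\cite{AP1,AP2} has error $\cO(T^{-\psil})$, where
\[
\psil=\log_2(1+\sqrt2)=1.27155\ldots,
\]
and no non-negative schedule fixed in advance has a larger exponent~\cite{YL2,JH}. To our knowledge, no adaptive or random choice of $\gamma_t$ was known to do better on this class of functions. We show that both can. Our contributions are the following.

\paragraph{Adaptive Stepsizes Beat Every Schedule.} We introduce \texttt{SlackGD}, a deterministic rule in which $\gamma_t$ depends on the loss only through the numbers $\ell(w^s)$ and $\norm{\nabla\ell(w^s)}$ for $s\le t$. Its last iterate has suboptimality and gradient norm $\cO(T^{-1.272})$ (Theorem~\ref{theo:adaptive}). Like a fixed schedule, it is given only $L$ and $T$.

\paragraph{Random Stepsizes Beat Every Schedule.} We introduce \texttt{RandGD}, a distribution over schedules that does not depend on the loss and has the same rate in expectation (Theorem~\ref{theo:random}).

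\paragraph{Slack Viewpoint.} Both results come from an exact formula for the slack in a convergence certificate (Lemma~\ref{lem:join}). It shows that a slightly too long step can lose slack only in situations where a short repair would recover much more (Lemma~\ref{lem:tradeoff}).

\paragraph{Strongly Convex Losses.} With restarts, \texttt{SlackGD} needs $\cO(\kappa^{0.7862}\log(1/\varepsilon))$ iterations, without knowing the condition number $\kappa$ (Corollary~\ref{cor:strong}). The corresponding silver exponent is $1/\psil=0.78643\ldots$.

\section{Related work}

\paragraph{Setup and Notation.} Throughout, $\ell:\R^d\to\R$ is convex, has an $L$--Lipschitz gradient and has a minimizer $w^\star$. We write $\ell^\star=\ell(w^\star)$ and $R=\norm{w^0-w^\star}$. We fix
\[
p=1.272,\qquad q=1/p=0.78616\ldots .
\]
Replacing $\ell$ by $\ell/L$, we take $L=1$ everywhere except in the statements of the main results. No bound depends on $d$.

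\paragraph{Adaptive stepsizes.} On smooth convex functions the Polyak step size has the rate $\cO(1/T)$~\cite{HK}, and this is tight~\cite{He}. Rules that estimate the local curvature also come with $\cO(1/T)$ guarantees~\cite{MM}. With momentum the optimal rate is $T^{-2}$~\cite{Nesterov}, and Polyak steps have been combined with momentum in~\cite{BTA}. Momentum methods are not of the form~\eqref{eq:GD}. From~\cite{Slack} we take the idea of steering the step size with a scalar built from past losses and gradient norms. The slack in~\cite{Slack} relaxes the interpolation equations, whereas ours is the surplus in a convergence proof.

\paragraph{Fixed schedules.} Grimmer~\cite{Grimmer} showed that occasional long steps improve the guarantees of gradient descent, and the silver rate was obtained in~\cite{AP1,AP2}. Grimmer, Shu and Wang~\cite{GSW} and Zhang and Jiang~\cite{ZJ} build fast schedules by joining two shorter ones with a long step. These are the works closest to ours. Up to notation, our inequality $S\ge0$ and our longest safe join in Section~\ref{sec:slack} are the $s$--composable certificate and the $s$--join of~\cite{GSW}. We write them in the variables of the relaxed proximal point method, as in~\cite{WMYZ}. What is new is the use of unsafe joins and of their repair.

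\paragraph{Lower bounds for fixed schedules.} Ma and Chen~\cite{MC} proved that fixed non-negative schedules cannot attain the rate $T^{-2}$, and their exponent was improved in~\cite{YL1,JCY}. Ye and Liu~\cite{YL2} and Jeong and Hong~\cite{JH} then closed the gap: every such schedule of $T$ steps has worst-case error at least $T^{-\psil-o(1)}LR^2$. The strongly convex case is treated in~\cite{LY}. In these bounds the hard function may depend on the whole schedule. We use them for comparison only, and none of our proofs relies on them.

\paragraph{Random stepsizes.} Random step sizes give full acceleration on strongly convex quadratics~\cite{Kalousek}. Altschuler and Parrilo~\cite{AP3} extended this to separable functions. Our gain is far smaller, but it holds for all smooth convex functions. We pass from the random rule to the deterministic one by a version of the method of pessimistic estimators~\cite{Raghavan}.

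\section{Slack perspective of gradient descent}\label{sec:slack}

We attach to each stretch of iterations a number, its slack, and compute how this number changes when two stretches are joined. All proofs are in the appendix.

\subsection{Cuts}

For $x\in\R^d$ define
\[
g_x=\nabla\ell(x),\qquad z_x=x-g_x,\qquad F_x=\ell(x)-\tfrac12\norm{g_x}^2,\qquad m_x(u)=F_x+\dotprod{g_x,u-z_x}.
\]
We call an affine function $m$ a \emph{cut} if $m(z_x)\le F_x$ for every $x\in\R^d$. A convex combination of cuts is a cut. Convexity and smoothness imply that every $m_x$ is a cut, that every cut has $m(w^\star)\le\ell^\star$, and that $F_x\ge\ell(z_x)$; see Lemma~\ref{lem:cuts}.

\subsection{The slack of a block}

\begin{definition}
A \emph{block} $B$ is a run $x_{j+1}=x_j-\gamma_j g_{x_j}$, $j=1,\ldots,N$, with all $\gamma_j\ge1$ and $\gamma_N=1$. Its \emph{cost} is $N$ and its \emph{length} is $H=\sum_j\gamma_j$. It starts at $y=x_1$ and ends at $z=x_{N+1}=z_{x_N}$. We write $g=g_{x_N}$ and $F=F_{x_N}$. The \emph{slack} of $B$ is
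\begin{equation}\label{eq:slack}
S=\sum_{j=1}^N\gamma_j\left(2\ell(x_j)-(\gamma_j-1)\norm{g_{x_j}}^2\right)-2HF-H^2\norm{g}^2.
\end{equation}
The \emph{average cut} of $B$ is $\bar m=\frac1H\sum_j\gamma_jm_{x_j}$. Its gradient is $v=(y-z)/H$, and its \emph{error} is $e=F-\bar m(z)\ge0$.
\end{definition}

We write $S(B)$ and $N(B)$ when the block needs to be named, and $S_i,N_i,z_i,g_i,\ldots$ for the quantities of a block $B_i$. The slack can be computed from loss values and gradient norms alone. A block made of a single step has slack zero.

\begin{lemma}\label{lem:energy}
Every block satisfies
\begin{equation}\label{eq:slack2}
S=H^2\left(\norm{v}^2-\norm{g}^2\right)-2He
\end{equation}
and
\begin{equation}\label{eq:energy}
V:=\norm{z-w^\star}^2+2H(F-\ell^\star)+H^2\norm{g}^2\;\le\;\norm{y-w^\star}^2-S.
\end{equation}
The three terms of $V$ are non-negative.
\end{lemma}

A block that starts at $w^0$ and has $S\ge0$ therefore ends with error at most $R^2/(2H)$. Our aim is to build long blocks of small cost whose slack is not too negative.

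\subsection{Joining blocks}

Let $B_1$ and $B_2$ be blocks of lengths $\alpha$ and $\beta$, and suppose that $B_2$ starts at $z_1-\mu g_1$ for some \emph{jump} $\mu\ge0$. Changing the last step size of $B_1$ from $1$ to $1+\mu$ and then running $B_2$ gives a block of cost $N_1+N_2$ and length $H=\alpha+\mu+\beta$. We denote this \emph{join} by $B_1\oplus_\mu B_2$. The jump adds length at no cost. We have $z_1-z_2=\mu g_1+\beta v_2$, and we set
\begin{equation}\label{eq:abd}
a=F_2-F_1+\dotprod{g_1,z_1-z_2},\qquad b=F_1-\bar m_2(z_1),\qquad \delta=v_2-g_1.
\end{equation}
Both $a$ and $b$ are non-negative, because $u\mapsto F_1+\dotprod{g_1,u-z_1}$ and $\bar m_2$ are cuts.

\begin{lemma}\label{lem:join}
The join satisfies
\begin{equation}\label{eq:cross}
a+b-e_2=-\dotprod{\delta,\mu g_1+\beta v_2}=\frac{\beta+\mu}{2}\left(\norm{g_1}^2-\norm{v_2}^2\right)-\frac{\beta-\mu}{2}\norm{\delta}^2.
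\end{equation}
Its slack is $S(B_1\oplus_\mu B_2)=S_1+\frac{H^2}{\beta^2}S_2+J$, where
\begin{equation}\label{eq:J}
J=\frac{\alpha+\mu}{\beta+\mu}\left[2\alpha a+2Hb+2\left(\frac{H(\beta+\mu)}{\beta}-\alpha\right)e_2+(\alpha\beta-\mu H)\norm{\delta}^2\right].
\end{equation}
\end{lemma}

Only the last term in~\eqref{eq:J} can be negative. We call the join \emph{safe} if $\mu H\le\alpha\beta$, in which case $J\ge0$. When $\alpha=\beta$, the longest safe jump is $(\sqrt2-1)\alpha$. It multiplies the length by $1+\sqrt2$ while the cost doubles, which gives the silver rate.

\section{Repairing the Slack}

\subsection{Short blocks recover slack}

Suppose that, at the end of a block, some cut is nearly tight and has a smaller gradient than $g$. Then any join that is strictly safe creates slack.

\begin{lemma}\label{lem:repair}
Consider a safe join $B_1\oplus_\mu B_2$. Let $m$ be any cut, let $\xi$ be its gradient, and let $\eta=F_1-m(z_1)$. Then
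\[
J\;\ge\;\frac{(\alpha+\mu)(\beta+\mu)(\alpha\beta-\mu H)}{\beta^2}\left(\norm{g_1}^2-\norm{\xi}^2-\frac{2\eta}{\beta+\mu}\right).
\]
\end{lemma}

With $\mu=\beta/2$ and $\beta\to0$, the factor in front tends to $\tfrac34\alpha^2$. So if $\eta$ is small, a short second block can recover an amount of slack on the scale of the long first block.

\subsection{An unsafe join and its repair}

By~\eqref{eq:J}, a slightly unsafe join loses slack only when $a$, $b$ and $e_2$ are small relative to $\beta\norm\delta^2$. In that case two cuts with different gradients, $g_1$ and $v_2$, are nearly tight at $z_2$. A convex combination of them is the kind of cut that Lemma~\ref{lem:repair} requires. The next lemma, which is the heart of the paper, makes this precise. Let
\[
\rho=\frac1{23},\qquad \omega=2.42^2-4.3188\,\rho>0.
\]

\begin{lemma}\label{lem:tradeoff}
Let $B_1$ and $B_2$ have the same length $\tau$, and let $P=B_1\oplus_{0.42\tau}B_2$. There is a number $G$, determined by $P$, such that
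\begin{equation}\label{eq:trade1}
S(P)+\rho\,G\;\ge\;S_1+\omega S_2,
\end{equation}
and such that every join $P\oplus_{0.02\tau}B_3$ with a block $B_3$ of length $0.04\tau$ satisfies
\begin{equation}\label{eq:trade2}
S(P\oplus_{0.02\tau}B_3)\;\ge\;S(P)+G+62^2S_3.
\end{equation}
\end{lemma}

The jump $0.42\tau$ exceeds the safe value $0.4142\ldots\tau$. The lemma says that appending the \emph{repair} $B_3$ one time in $23$ makes up for this, whatever the loss function is.

\subsection{The recursion}

Our two methods share the following recursion. They differ only in how they decide to repair.

\begin{definition}\label{def:rec}
For a real number $H\ge4$, a block of length $H$ is run from the current point as follows.

If $H<585$, let $N=\lfloor H\rfloor$. Take $N-1$ steps of size $\frac{H-1}{N-1}$ and one step of size $1$.

If $H\ge585$, let $\tau=H/5.85$ and do the following, running each block $B_i$ recursively.
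\begin{enumerate}
\item Run $P=B_1\oplus_{0.42\tau}B_2$, where $B_1$ and $B_2$ have length $\tau$.
\item Decide whether to repair. If not, let $Q=P$. If so, continue to $Q=P\oplus_{0.02\tau}B_3$, where $B_3$ has length $0.04\tau$.
\item Let $\alpha\in\{2.42\tau,\,2.48\tau\}$ be the length of $Q$. Continue to $B=Q\oplus_\mu B_4$, where the jump $\mu$ and the length $\beta$ of $B_4$ are
\[
\mu=\alpha\,\frac{H-\alpha}{H+\alpha},\qquad \beta=H\,\frac{H-\alpha}{H+\alpha}.
\]
\end{enumerate}
\end{definition}

The decision in Step 2 is made after the last gradient of $P$ is evaluated and before the step along it is taken. The result is thus a single run of~\eqref{eq:GD}, with one evaluation per iteration.

In Step 3 we have $\alpha+\mu+\beta=H$ and $\mu H=\alpha\beta$. So $B$ has length exactly $H$ whatever was decided, and the last join is safe:
\begin{equation}\label{eq:close}
S(B)\;\ge\;S(Q)+\frac{H^2}{\beta^2}S_4.
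\end{equation}
The values of $\beta$ without and with a repair are
\begin{equation}\label{eq:betas}
\beta_0=\frac{5.85\cdot3.43}{8.27}\,\tau<2.4263\,\tau,\qquad \beta_1=\frac{5.85\cdot3.37}{8.33}\,\tau<2.3667\,\tau.
\end{equation}
All recursive calls have lengths in $[4,H/2]$. Hence the recursion terminates, and we may argue by induction on $\lceil\log_2H\rceil$. We will compare the cost of a block with the budget
\[
C(H)=4H^q.
\]

\begin{lemma}\label{lem:cost}
If $4\le H<585$, the block of Definition~\ref{def:rec} has $S\ge0$ and $N\le C(H)$. If $H\ge585$, then
\begin{equation}\label{eq:cost}
2C(\tau)+(1-\rho)\,C(\beta_0)+\rho\left(C(0.04\tau)+C(\beta_1)\right)\;\le\;C(H).
\end{equation}
\end{lemma}

The following scaling, which is not used in the proofs, explains why~\eqref{eq:cost} can hold with $p>\psil$. Exceeding the safe jump by $\epsilon\tau$ gains a fraction of order $\epsilon$ of the length. It is paid for by a repair whose relative length and frequency are both of order $\epsilon$. The relative cost of the repairs is then of order $\epsilon^{1+q}$, which is less than the gain when $\epsilon$ is small.

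\section{Convergence of \texttt{RandGD}}

Let $\texttt{Rand}(H)$ be the recursion of Definition~\ref{def:rec} in which each decision is to repair with probability $\rho$, independently of everything else. Its step sizes depend only on $H$ and on the coin flips, so they can be drawn before the loss is seen.

\begin{lemma}\label{lem:random}
For every $H\ge4$ and every starting point, $\texttt{Rand}(H)$ satisfies $\E{S}\ge0$ and $\E{N}\le C(H)$.
\end{lemma}

For a horizon $T\ge24$, the method \texttt{RandGD} sets $H=(T/8)^p$. It draws the step sizes of $\texttt{Rand}(H)$, redrawing until there are at most $T$ of them, and appends steps of size $1$ to reach exactly $T$. For $T<24$ it takes $T$ steps of size $1$.

\begin{theorem}\label{theo:random}
Let $\ell$ be convex and $L$--smooth, and let $p=1.272$. For every $T\ge1$, the last iterate of \texttt{RandGD} satisfies
\[
\E{\ell(w^T)-\ell^\star}\le\left(\frac8T\right)^{p}LR^2
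\qquad\text{and}\qquad
\E{\norm{\nabla\ell(w^T)}^2}\le2\left(\frac8T\right)^{2p}L^2R^2.
\]
\end{theorem}

Each schedule that \texttt{RandGD} can draw is subject to the lower bound of~\cite{YL2,JH}, and so has a hard function of its own. Theorem~\ref{theo:random} shows that, for large $T$, no single function is that hard for most of them.

\section{Convergence of \texttt{SlackGD}}

We now replace the coin by a test on the slack. The test has a parameter $\lambda>0$, which acts as the price of one iteration in units of slack. Let $\texttt{Slack}(H,\lambda)$ be the recursion of Definition~\ref{def:rec} in which we repair if and only if
\begin{equation}\label{eq:test}
S(P)\;<\;\lambda\left(N(P)+C(\beta_0)-C(H)\right),
\end{equation}
and in which the blocks $B_1$, $B_2$, $B_3$ and $B_4$ are run with the prices
\begin{equation}\label{eq:prices}
\lambda,\qquad \lambda/\omega,\qquad \lambda/62^2\qquad\text{and}\qquad \lambda\beta^2/H^2.
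\end{equation}
By~\eqref{eq:slack}, the test needs one running sum and one counter for each level of the recursion.

\begin{lemma}\label{lem:adaptive}
For every $H\ge4$, every $\lambda>0$ and every starting point, $\texttt{Slack}(H,\lambda)$ satisfies
\[
S\;\ge\;\lambda\left(N-C(H)\right).
\]
\end{lemma}

This inequality controls both the accuracy and the cost. The slack is never below $-\lambda C(H)$, and each iteration beyond the budget produces $\lambda$ units of slack, of which there is a limited supply.

It remains to choose the price, which we do from the last gradient norm. The method \texttt{SlackGD} runs in epochs $k=0,1,2,\ldots$. Epoch $k$ is a block of length $H_k=4\cdot2^k$ that starts where the previous epoch ended, and $g_k$ denotes its last gradient. Epoch $0$ consists of four steps of size $1$. Epoch $k\ge1$ is
\begin{equation}\label{eq:epochs}
\texttt{Slack}(H_k,\lambda_k)\qquad\text{with}\qquad\lambda_k=\frac{H_{k-1}^2\norm{g_{k-1}}^2}{C(H_k)}.
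\end{equation}
If $g_{k-1}=0$, the method is at a minimizer and stays there. For a horizon $T$, it runs those epochs for which $48H_k^q\le T$, and then takes steps of size $1$ until iteration $T$.

\begin{theorem}\label{theo:adaptive}
Let $\ell$ be convex and $L$--smooth, and let $p=1.272$. For every $T\ge1$, the epochs of \texttt{SlackGD} end within $T$ iterations, and
\[
\ell(w^T)-\ell^\star\le\left(\frac{48}T\right)^{p}LR^2
\qquad\text{and}\qquad
\norm{\nabla\ell(w^T)}\le2\left(\frac{48}T\right)^{p}LR.
\]
\end{theorem}

Together with~\cite{YL2,JH}, this shows that the worst-case error of the best fixed non-negative schedule exceeds that of \texttt{SlackGD} by a factor of at least $T^{0.0004}$ for all large $T$. Unlike the Polyak step size, \texttt{SlackGD} does not need $\ell^\star$.

For strongly convex losses we run the epochs with no horizon. Whenever an epoch ends with $\norm{g_k}$ at most half the gradient norm at the latest starting point, we restart from epoch $0$ at the current point.

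\begin{corollary}\label{cor:strong}
Let $\ell$ be $L$--smooth and $\sigma$--strongly convex, let $\kappa=L/\sigma$ and let $\varepsilon\in(0,1)$. With restarts, \texttt{SlackGD} reaches a point $w$ with $\norm{\nabla\ell(w)}\le\varepsilon\norm{\nabla\ell(w^0)}$ within $143\,\kappa^{q}\lceil\log_2(1/\varepsilon)\rceil$ iterations, where $q<0.7862$.
\end{corollary}

\section{Conclusion}

The silver exponent is a barrier for fixed schedules, but not for gradient descent. Loss values and gradient norms, the information used by Polyak step sizes, suffice to pass it. So do coin flips.

Our results are asymptotic and concern exact gradients. The improvement is too small to be seen at practical horizons, and we do not propose either method for practical use. The exponent $1.272$ comes from one small recursion with round constants, and we do not claim that it is optimal. Finding the best exponents for adaptive and for random step sizes remains open.

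\appendix

\section{Auxiliary Lemmas}

The only outside result we use is the following pair of inequalities from~\cite[Theorem 2.1.5]{Nesterov}. For a convex and $1$--smooth $\ell$ and all $x,x'\in\R^d$,
\begin{equation}\label{eq:nesterov}
\tfrac12\norm{g_{x'}-g_x}^2\;\le\;\ell(x')-\ell(x)-\dotprod{g_x,x'-x}\;\le\;\tfrac12\norm{x'-x}^2.
\end{equation}

\begin{lemma}\label{lem:cuts}
\begin{enumerate}
\item[(i)] For every $x$, the function $m_x$ is a cut.
\item[(ii)] Every cut $m$ satisfies $m(w^\star)\le\ell^\star$.
\item[(iii)] For every $x$ we have $\ell(z_x)\le F_x\le\ell(x)$ and $\norm{\nabla\ell(z_x)}\le\norm{g_x}$. In particular, a step of size $1$ increases neither the loss nor the gradient norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding the definitions gives
\[
F_{x'}-m_x(z_{x'})=\ell(x')-\ell(x)-\dotprod{g_x,x'-x}-\tfrac12\norm{g_{x'}-g_x}^2,
\]
which is non-negative by~\eqref{eq:nesterov}. This proves (i). Part (ii) holds because $z_{w^\star}=w^\star$ and $F_{w^\star}=\ell^\star$.

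For (iii), take $x'=z_x$. The upper bound in~\eqref{eq:nesterov} gives $\ell(z_x)\le F_x$. Adding the lower bound to its version with $x$ and $x'$ exchanged gives $\norm{g_x-g_{x'}}^2\le\dotprod{g_x-g_{x'},g_x}$. This is $\norm{g_{x'}}^2\le\dotprod{g_x,g_{x'}}$, and so $\norm{g_{x'}}\le\norm{g_x}$.
\end{proof}

The next two lemmas are consequences of Lemmas~\ref{lem:energy} and~\ref{lem:join}, whose proofs do not use them.

\begin{lemma}\label{lem:short}
A block whose step sizes all lie in $[1,4/3]$ has $S\ge0$.
\end{lemma}
\begin{proof}
Build the block by joining single steps one at a time. Each single step has slack zero. Each join has $\alpha\ge1$, $\beta=1$ and $\mu\le1/3$, so $\mu H\le\frac13(\alpha+\frac43)\le\alpha\beta$. All the joins are safe, and Lemma~\ref{lem:join} gives the claim.
\end{proof}

\begin{lemma}\label{lem:supply}
If a block $B_2$ of length $\beta$ starts at the end point of a block $B_1$, then $S_2\le\beta^2\norm{g_1}^2$.
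\end{lemma}
\begin{proof}
Equation~\eqref{eq:cross} with $\mu=0$ gives
\[
\beta\left(\norm{g_1}^2-\norm{v_2}^2\right)=2(a+b-e_2)+\beta\norm\delta^2\ge-2e_2.
\]
By~\eqref{eq:slack2}, $S_2\le\beta^2\norm{v_2}^2-2\beta e_2\le\beta^2\norm{g_1}^2$.
\end{proof}

\section{Missing Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:energy}}

Fix $u\in\R^d$. Since $m_x(u)=\ell(x)+\frac12\norm{g_x}^2-\dotprod{g_x,x-u}$, each step satisfies
\begin{align*}
\norm{x_j-u}^2-\norm{x_{j+1}-u}^2
&=2\gamma_j\dotprod{g_{x_j},x_j-u}-\gamma_j^2\norm{g_{x_j}}^2\\
&=\gamma_j\left(2\ell(x_j)-(\gamma_j-1)\norm{g_{x_j}}^2\right)-2\gamma_jm_{x_j}(u).
\end{align*}
Summing over $j$ and using~\eqref{eq:slack} gives
\[
\norm{y-u}^2-\norm{z-u}^2=S+2H\left(F-\bar m(u)\right)+H^2\norm g^2.
\]
The choice $u=z$ gives~\eqref{eq:slack2}. The choice $u=w^\star$ gives~\eqref{eq:energy}, because $\bar m(w^\star)\le\ell^\star$. Finally, $F\ge\ell(z)\ge\ell^\star$ by Lemma~\ref{lem:cuts}. \qed

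\subsection{Proof of Lemma~\ref{lem:join}}

Since $\bar m_2(z_1)=F_2-e_2+\dotprod{v_2,z_1-z_2}$, the definition of $b$ reads
\begin{equation}\label{eq:drop}
F_1-F_2=b-e_2+\dotprod{v_2,\mu g_1+\beta v_2}.
\end{equation}
The definition of $a$ reads $F_1-F_2=-a+\dotprod{g_1,\mu g_1+\beta v_2}$. Comparing the two gives the first equality in~\eqref{eq:cross}. The second follows from
\[
\mu g_1+\beta v_2=\tfrac{\beta+\mu}2(g_1+v_2)+\tfrac{\beta-\mu}2\delta.
\]

Let $x$ be the last point at which $B_1$ evaluates a gradient. Raising its step size from $1$ to $1+\mu$ changes its term in the sum~\eqref{eq:slack} by
\[
2\mu\ell(x)-\mu(1+\mu)\norm{g_1}^2=2\mu F_1-\mu^2\norm{g_1}^2.
\]
The slack of the join is therefore
\[
S=S_1+S_2+2(\alpha+\mu)(F_1-F_2)+(\alpha^2-\mu^2)\norm{g_1}^2-(H^2-\beta^2)\norm{g_2}^2.
\]
By~\eqref{eq:slack2} we have $\norm{g_2}^2=\norm{v_2}^2-2e_2/\beta-S_2/\beta^2$. Also $H^2-\beta^2=(\alpha+\mu)(H+\beta)$. Hence $S=S_1+\frac{H^2}{\beta^2}S_2+J$ with
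\begin{align*}
\frac{J}{\alpha+\mu}
&=2(F_1-F_2)+(\alpha-\mu)\norm{g_1}^2-(H+\beta)\left(\norm{v_2}^2-\frac{2e_2}\beta\right)\\
&\overset{\eqref{eq:drop}}{=}2b+\frac{2H}{\beta}e_2+\alpha\left(\norm{g_1}^2-\norm{v_2}^2\right)-\mu\norm\delta^2.
\end{align*}
Multiply by $\beta+\mu$ and substitute
\[
(\beta+\mu)\left(\norm{g_1}^2-\norm{v_2}^2\right)=2(a+b-e_2)+(\beta-\mu)\norm\delta^2,
\]
which is~\eqref{eq:cross}. The coefficient of $\norm\delta^2$ becomes $\alpha(\beta-\mu)-\mu(\beta+\mu)=\alpha\beta-\mu H$, and we obtain~\eqref{eq:J}. \qed

\subsection{Proof of Lemma~\ref{lem:repair}}

Let $r=g_1-\xi$. Since $m$ is a cut,
\[
F_2\ge m(z_2)=F_1-\eta-\dotprod{\xi,z_1-z_2},
\]
and so $a\ge\dotprod{r,z_1-z_2}-\eta$. We have $z_1-z_2=(\beta+\mu)g_1+\beta\delta$ and $2\dotprod{r,g_1}=\norm{g_1}^2-\norm\xi^2+\norm r^2$. Thus
\[
2a\ge(\beta+\mu)\left(\norm{g_1}^2-\norm\xi^2\right)-2\eta+(\beta+\mu)\norm r^2+2\beta\dotprod{r,\delta}.
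\]
Completing the square in $r$ gives
\begin{equation}\label{eq:abound}
2a+\frac{\beta^2}{\beta+\mu}\norm\delta^2\;\ge\;(\beta+\mu)\left(\norm{g_1}^2-\norm\xi^2\right)-2\eta.
\end{equation}

Let $\theta=(\beta+\mu)(\alpha\beta-\mu H)/(\alpha\beta^2)$. The join is safe, so $\theta\ge0$. Since $H\ge\alpha$, we also have $\theta\le(\beta^2-\mu^2)/\beta^2\le1$. In~\eqref{eq:J} we drop the non-negative terms in $b$ and $e_2$ and use $a\ge\theta a$. This leaves
\[
J\;\ge\;\frac{\alpha+\mu}{\beta+\mu}\,\alpha\theta\left(2a+\frac{\beta^2}{\beta+\mu}\norm\delta^2\right).
\]
Inserting~\eqref{eq:abound} gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:tradeoff}}

Let $a$, $b$ and $\delta$ be the quantities~\eqref{eq:abd} of the join $P$. This block has length $2.42\tau$, and its final quantities are $z_2$, $g_2$ and $F_2$. Consider the cut
\[
m(u)=0.3\left(F_1+\dotprod{g_1,u-z_1}\right)+0.7\,\bar m_2(u).
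\]
Its gradient is $\xi=v_2-0.3\,\delta$, and $\eta:=F_2-m(z_2)=0.3\,a+0.7\,e_2$. Define
\[
\Gamma=\tau^2\left(\norm{g_2}^2-\norm\xi^2\right)-\frac{100}3\,\tau\eta,\qquad G=4.3188\,\Gamma.
\]

\paragraph{Proof of~\eqref{eq:trade2}.} The join $P\oplus_{0.02\tau}B_3$ has $(\alpha,\mu,\beta,H)=(2.42,\,0.02,\,0.04,\,2.48)\,\tau$. So $H/\beta=62$ and $\alpha\beta-\mu H=0.0472\,\tau^2>0$. Moreover
\[
\frac{(\alpha+\mu)(\beta+\mu)(\alpha\beta-\mu H)}{\beta^2}=\frac{2.44\cdot0.06\cdot0.0472}{0.0016}\,\tau^2=4.3188\,\tau^2,
\qquad \frac{2}{\beta+\mu}=\frac{100}{3\tau}.
\]
Lemma~\ref{lem:repair} with the cut $m$ shows that this join has $J\ge G$. Now~\eqref{eq:trade2} follows from Lemma~\ref{lem:join}.

\paragraph{Proof of~\eqref{eq:trade1}.} Lemma~\ref{lem:join} with $(\alpha,\mu,\beta,H)=(1,\,0.42,\,1,\,2.42)\,\tau$ gives
\begin{equation}\label{eq:SP}
S(P)=S_1+2.42^2S_2+2\tau a+4.84\,\tau b+4.8728\,\tau e_2-0.0164\,\tau^2\norm\delta^2.
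\end{equation}
Since $g_1=v_2-\delta$, the first equality in~\eqref{eq:cross} can be written as
\[
1.42\,\tau\dotprod{\delta,v_2}=0.42\,\tau\norm\delta^2-(a+b-e_2).
\]
It follows that
\begin{align*}
\tau^2\left(\norm{v_2}^2-\norm\xi^2\right)
&=0.6\,\tau^2\dotprod{\delta,v_2}-0.09\,\tau^2\norm\delta^2\\
&=\left(\frac{0.252}{1.42}-0.09\right)\tau^2\norm\delta^2-\frac{0.6}{1.42}\,\tau(a+b-e_2)\\
&\ge0.0874\,\tau^2\norm\delta^2-0.43\,\tau(a+b).
\end{align*}
By~\eqref{eq:slack2}, $\tau^2\norm{g_2}^2=\tau^2\norm{v_2}^2-2\tau e_2-S_2$. Also $\frac{100}3\eta=10a+\frac{70}3e_2$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma\;\ge\;0.0874\,\tau^2\norm\delta^2-10.43\,\tau a-0.43\,\tau b-25.34\,\tau e_2-S_2.
\end{equation}

Let $c=4.3188/23$, so that $\rho G=c\,\Gamma$ and $0.1877<c<0.1878$. Then
\[
0.0874\,c>0.0164,\qquad 10.43\,c<2,\qquad 0.43\,c<4.84,\qquad 25.34\,c<4.8728.
\]
Adding $c$ times~\eqref{eq:Gamma} to~\eqref{eq:SP} thus leaves positive coefficients on the non-negative quantities $\norm\delta^2$, $a$, $b$ and $e_2$. We conclude that $S(P)+\rho G\ge S_1+(2.42^2-c)S_2$, which is~\eqref{eq:trade1}. No assumption on the signs of $S_1$ and $S_2$ was used. \qed

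\subsection{Proof of Lemma~\ref{lem:cost}}

Let $4\le H<585$. Since $4\le N\le H<N+1$, the step size $\frac{H-1}{N-1}$ lies in $[1,4/3]$. So $S\ge0$ by Lemma~\ref{lem:short}. Furthermore $N\le H\le585^{1-q}H^q\le4H^q$, because $(1-q)\ln585<1.363<\ln4$.

Now let $H\ge585$. After dividing~\eqref{eq:cost} by $4\tau^q$ and using~\eqref{eq:betas}, it suffices to show that
\begin{equation}\label{eq:numeric}
2+\frac{22}{23}\,2.4263^q+\frac1{23}\left(0.04^q+2.3667^q\right)\;\le\;5.85^q.
\end{equation}
The four powers are as follows, with the middle columns rounded to six decimals.
\[
\begin{array}{c|r|r|c}
x&\ln x\quad&q\ln x\quad&x^q\\\hline
2.4263&0.886367&0.696830&<2.0074\\
2.3667&0.861497&0.677277&<1.9686\\
0.04&-3.218876&-2.530563&<0.0797\\
5.85&1.766442&1.388712&>4.0096
\end{array}
\]
The left side of~\eqref{eq:numeric} is less than $4.0074+0.0409/23<4.0092$, and the right side exceeds $4.0096$. \qed

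\section{Convergence theory of \texttt{RandGD}}

\subsection{Proof of Lemma~\ref{lem:random}}

For a given $H$ there are finitely many outcomes, so all expectations are finite. The case $H<585$ is in Lemma~\ref{lem:cost}. Let $H\ge585$, and assume the claim for all lengths in $[4,H/2]$ and all starting points.

Condition on everything that happens before a block $B_i$ starts. This fixes its starting point and its length, and its own coins are independent of the conditioning. So $S_i$ has non-negative conditional expectation, and the conditional expectation of $N_i$ is at most the budget for its length. The bound $\E N\le C(H)$ is then~\eqref{eq:cost}.

Let $\chi\in\{0,1\}$ indicate a repair in Step 2, and set $S_3=0$ when $\chi=0$. By~\eqref{eq:close} and~\eqref{eq:trade2},
\[
S(B)\;\ge\;S(P)+\chi G+62^2S_3+\frac{H^2}{\beta^2}S_4.
\]
The weight $H^2/\beta^2$ is determined before $B_4$ starts, so the last two terms have non-negative expectation. The coin $\chi$ is independent of $P$, and hence of $G$. Using~\eqref{eq:trade1},
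\[
\E{S(B)}\;\ge\;\E{S(P)+\rho G}\;\ge\;\E{S_1}+\omega\,\E{S_2}\;\ge\;0.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{theo:random}}

Let $T\ge24$. Then $H=(T/8)^p\ge3^p>4$ and $C(H)=T/2$. By Lemma~\ref{lem:random} and Markov's inequality, the event $\{N\le T\}$ has probability at least $1/2$. \texttt{RandGD} runs the block $\texttt{Rand}(H)$ conditioned on this event.

By~\eqref{eq:energy} and Lemma~\ref{lem:random}, $\E V\le R^2$. Since $V\ge0$, it follows that $\E{V\mid N\le T}\le2R^2$. By Lemma~\ref{lem:cuts}(iii), the final iterate has $\ell(w^T)\le F$ and $\norm{\nabla\ell(w^T)}\le\norm g$. Under \texttt{RandGD} we therefore have
\[
2H\,\E{\ell(w^T)-\ell^\star}+H^2\,\E{\norm{\nabla\ell(w^T)}^2}\;\le\;2R^2,
\]
which gives both bounds.

For $T<24$ the run is a block of length $T\ge(T/8)^p$, and it has $S\ge0$ by Lemma~\ref{lem:short}. The bounds follow from~\eqref{eq:energy} in the same way. \qed

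\section{Convergence theory of \texttt{SlackGD}}

\subsection{Proof of Lemma~\ref{lem:adaptive}}

If $H<585$, then $S\ge0\ge\lambda(N-C(H))$ by Lemma~\ref{lem:cost}. Let $H\ge585$, and assume the claim for all lengths in $[4,H/2]$, all prices and all starting points. With the prices~\eqref{eq:prices}, the blocks that are run satisfy
\begin{equation}\label{eq:IH}
\begin{aligned}
S_1&\ge\lambda\left(N_1-C(\tau)\right),&\qquad \omega S_2&\ge\lambda\left(N_2-C(\tau)\right),\\
62^2S_3&\ge\lambda\left(N_3-C(0.04\tau)\right),&\qquad \frac{H^2}{\beta^2}S_4&\ge\lambda\left(N_4-C(\beta)\right).
\end{aligned}
\end{equation}

\paragraph{Case I: no repair.} Here~\eqref{eq:test} fails and $\beta=\beta_0$. By~\eqref{eq:close} and~\eqref{eq:IH},
\[
S(B)\ge\lambda\left(N(P)+C(\beta_0)-C(H)\right)+\lambda\left(N_4-C(\beta_0)\right)=\lambda\left(N(B)-C(H)\right).
\]

\paragraph{Case II: repair.} Here~\eqref{eq:test} holds and $\beta=\beta_1$. By~\eqref{eq:trade1} and~\eqref{eq:IH},
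\[
S(P)+\rho G\ge\lambda\left(N(P)-2C(\tau)\right).
\]
Subtracting $1-\rho$ times~\eqref{eq:test} gives
\begin{align*}
\rho\left(S(P)+G\right)
&\ge\lambda\left(\rho N(P)-2C(\tau)-(1-\rho)C(\beta_0)+(1-\rho)C(H)\right)\\
&\overset{\eqref{eq:cost}}{\ge}\lambda\rho\left(N(P)+C(0.04\tau)+C(\beta_1)-C(H)\right).
\end{align*}
Divide by $\rho$, and combine the result with~\eqref{eq:close}, \eqref{eq:trade2} and~\eqref{eq:IH}:
\[
S(B)\;\ge\;S(P)+G+62^2S_3+\frac{H^2}{\beta_1^2}S_4\;\ge\;\lambda\left(N(P)+N_3+N_4-C(H)\right).
\]
Since $N(B)=N(P)+N_3+N_4$, this completes the induction. \qed

\subsection{Proof of Theorem~\ref{theo:adaptive}}

In this proof the index $k$ refers to the block of epoch $k$. Consider an epoch $k\ge1$ that is run, so that $g_{k-1}\ne0$ and $\lambda_k>0$. By Lemmas~\ref{lem:adaptive} and~\ref{lem:supply}, and since $H_k=2H_{k-1}$,
\begin{equation}\label{eq:sandwich}
\lambda_k\left(N_k-C(H_k)\right)\;\le\;S_k\;\le\;H_k^2\norm{g_{k-1}}^2\;\overset{\eqref{eq:epochs}}{=}\;4\lambda_kC(H_k).
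\end{equation}

\paragraph{Cost.} From~\eqref{eq:sandwich} we get $N_k\le5C(H_k)=20H_k^q$. This also holds for $k=0$. Since $2^{-q}<0.58$,
\begin{equation}\label{eq:total}
N_0+\cdots+N_k\;\le\;\frac{20H_k^q}{1-2^{-q}}\;\le\;48H_k^q.
\end{equation}
So the epochs end within $T$ iterations.

\paragraph{Accuracy.} From~\eqref{eq:sandwich} we also get $S_k\ge-\lambda_kC(H_k)=-H_{k-1}^2\norm{g_{k-1}}^2$. Then~\eqref{eq:energy} gives
\[
V_k\;\le\;\norm{z_{k-1}-w^\star}^2+H_{k-1}^2\norm{g_{k-1}}^2\;\le\;V_{k-1}.
\]
Epoch $0$ has $S_0\ge0$ by Lemma~\ref{lem:short}, so $V_0\le R^2$. Every epoch that is run therefore satisfies
\begin{equation}\label{eq:final}
F_k-\ell^\star\le\frac{R^2}{2H_k}\qquad\text{and}\qquad\norm{g_k}\le\frac R{H_k}.
\end{equation}

\paragraph{The last iterate.} If some $g_k$ is zero, then $w^T$ is a minimizer and there is nothing to prove. Otherwise, suppose that $T\ge48\cdot4^q$, and let $k$ be the last epoch. Then $48(2H_k)^q>T$, that is, $2H_k>(T/48)^p$. By Lemma~\ref{lem:cuts}(iii), $\ell(w^T)\le F_k$ and $\norm{\nabla\ell(w^T)}\le\norm{g_k}$. Both claims now follow from~\eqref{eq:final}.

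If $T<48\cdot4^q<143$, no epoch is run. The run is then a block of length $T$ with $S\ge0$, so~\eqref{eq:final} holds for it with $T$ in place of $H_k$. Since $2T>(T/48)^p$ in this range, the claims follow again. \qed

\subsection{Proof of Corollary~\ref{cor:strong}}

Let $y$ be a point from which the method starts or restarts. With $L=1$, strong convexity gives $\norm{y-w^\star}\le\kappa\norm{\nabla\ell(y)}$. By~\eqref{eq:final},
\[
\norm{g_k}\le\frac{\kappa}{H_k}\norm{\nabla\ell(y)}.
\]
The next restart thus occurs no later than the end of the first epoch with $H_k\ge2\kappa$, and that epoch has $H_k\le4\kappa$. By~\eqref{eq:total}, this takes at most $48(4\kappa)^q\le143\,\kappa^q$ iterations. By Lemma~\ref{lem:cuts}(iii), the gradient norm at the new starting point is at most $\frac12\norm{\nabla\ell(y)}$. So $\lceil\log_2(1/\varepsilon)\rceil$ such rounds suffice. \qed

\end{document}
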